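# Optimal Classification with Multivariate Losses: A Proof by Interpolation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Many losses used in retrieval and classification score a whole vector of predictions through its confusion matrix. Natarajan, Koyejo, Ravikumar and Dhillon (2016) proved that if the labels are conditionally independent and the loss decreases in the number of true positives, then every optimal prediction selects the items most likely to be positive. We give a simpler proof of this theorem under the same hypotheses. The expected gain from replacing one item by another is an affine function of the new item's probability. It is zero when the two items are equally likely and positive when the new item is certain, so it is positive in between. The proof needs no expansion over label vectors and no formula for the expected loss.

## 1. Introduction

Losses based on the $F$-measure or the Jaccard index do not split into a sum over items. Their expectation involves $2^n$ label vectors and must be minimized over $2^n$ predictions. For independent labels the minimizer nevertheless has a simple form: rank the items by their probability of being positive and select an initial segment. Lewis (1995) proved this for the $F$-measure. Natarajan et al. (2016, Theorem 1) proved it for every loss that decreases in the number of true positives when the numbers of predicted and actual positives are fixed.

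The task is to show that replacing a selected item by a more probable one lowers the expected loss. The difficulty is that the replacement helps on some label vectors and hurts on others, by amounts that depend on all the remaining labels. The proof of Natarajan et al. computes these amounts and balances them against each other.

In this paper we avoid the computation by changing the distribution. A more probable label is a mixture of an *equally probable* label and a *certain* one. Switching to an equally probable item changes nothing on average, by symmetry. Switching to a certain item never hurts and sometimes helps. These two observations prove the theorem.

**Related Work:** The theorems below, the monotonicity condition, and the opening step of exchanging two predictions all come from Natarajan et al. (2016); see also their preprint (2015). Our contribution is the argument that the exchange helps. Comparing an outcome with its transposition is a classical method in ranking and selection (Eaton, 1967; Hollander et al., 1977; Berger and Proschan, 1984), and we discuss it in Section 3.2. The use of symmetry together with linearity in each Bernoulli parameter is also classical: Hoeffding (1956) applied it to extremal problems for the number of successes in independent trials. Later ranking results cover prediction with abstention (Nguyen and Hüllermeier, 2020; 2021) and segmentation (Dai and Li, 2023). To our knowledge, the theorem has not previously been proved by interpolating between a tie and a certain label.

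## 2. Expected Loss Minimization

Fix the input $\mathbf x$; all probabilities are conditional on it. Let $\mathbf Y\in\{0,1\}^n$ be the label vector and let $\eta_i=\mathbb P(Y_i=1)$. For a real-valued loss $L$, a prediction $\mathbf s\in\{0,1\}^n$ is *optimal* if it minimizes

$$R(\mathbf s)=\mathbf E\,L(\mathbf s,\mathbf Y).$$

We consider two models for the labels.

### 2.1. Independent labels

Here $Y_1,\dots,Y_n$ are independent, with arbitrary $\eta_i\in[0,1]$. This covers binary classification of $n$ i.i.d. examples, where $\eta_i=\mathbb P(Y=1\mid x_i)$. It also covers multilabel learning with conditionally independent labels.

### 2.2. Multinomial labels

Here exactly one coordinate of $\mathbf Y$ equals $1$, and it is coordinate $i$ with probability $\eta_i$. This is multiclass classification in which a set of classes may be predicted. Del Coz et al. (2009) treated the $F$-measure in this model.

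## 3. Main Results

For a prediction $\mathbf s$ and labels $\mathbf y$, put

$$u=\frac1n\sum_i s_iy_i,\qquad v=\frac1n\sum_i s_i,\qquad p=\frac1n\sum_i y_i .$$

The fractions of true positives, false positives, false negatives and true negatives are $u$, $v-u$, $p-u$ and $1-v-p+u$. Any loss determined by the confusion matrix can therefore be written as $L(\mathbf s,\mathbf y)=\Phi(u,v,p)$.

**Definition 1** (TP Monotonicity). *Such a loss is TP monotonic if $\Phi(u,v,p)$ is strictly decreasing in $u$ for each fixed $v$ and $p$.*

We use this condition only at triples $(u,v,p)$ that come from actual vectors $\mathbf s,\mathbf y$. The dependence on $v$ and $p$ is unrestricted. Complete proofs of the following statements are in Appendix A, and they rely on no outside result.

**Theorem 1** (Binary Losses; Natarajan et al., 2016). *If the labels are independent and $L$ is TP monotonic, then every optimal prediction $\mathbf s^*$ satisfies*

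$$\min\{\eta_i: s_i^*=1\}\ \ge\ \max\{\eta_i: s_i^*=0\}.\tag{1}$$

Condition (1) is vacuous if either set is empty. It says that $\mathbf s^*$ selects an initial segment of the items in some order of nonincreasing probability.

The proof rests on one picture. Suppose item $j$ is selected, item $k$ is not, and $\eta_j<\eta_k$. Plot the expected gain from replacing $j$ by $k$ against the probability of item $k$. The graph is a straight line that meets the axis at $\eta_j$ and lies above it at $1$. It therefore lies above the axis at $\eta_k$.

For completeness we include the multiclass companion. Its original proof is already a short calculation, and we claim no improvement there.

**Theorem 2** (Multiclass Losses; Natarajan et al., 2016). *If the labels are multinomial and $L$ is TP monotonic, then every optimal prediction satisfies* (1).

### 3.1. Recovered Results

An algorithm sorts the items once, so it needs to know that ties can be broken arbitrarily. The same argument gives this, even under weak monotonicity.

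**Corollary 1.** *In either model, suppose $\Phi$ is nonincreasing in $u$. Index the items in any way such that $\eta_1\ge\dots\ge\eta_n$, and let $\mathbf s^{(m)}$ select the first $m$ items. Then $\mathbf s^{(m)}$ minimizes $R$ among predictions that select exactly $m$ items. In particular, one of $\mathbf s^{(0)},\dots,\mathbf s^{(n)}$ is optimal.*

The corollary includes losses that do not depend on $u$, such as the squared counting error $(p-v)^2$. Natarajan et al. (2016, Proposition 5) treat these separately.

### 3.2. Comparison with Earlier Arguments

Let $j$ and $k$ be as above, and let $\mathbf s'$ be the prediction obtained from $\mathbf s$ by replacing $j$ with $k$.

**Direct Expansion:** Natarajan et al. (2016, Appendix A.1) take four steps:

1. Expand $R(\mathbf s)-R(\mathbf s')$ over all label vectors and discard those with $y_j=y_k$.
2. Pair the other vectors according to their remaining $n-2$ labels $\mathbf z$.
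3. Evaluate both losses on both members of each pair, in terms of the numbers $a(\mathbf z)$ of true positives and $b(\mathbf z)$ of positives among those labels.
4. Factor the probabilities and collect terms.

The outcome is the identity

$$R(\mathbf s)-R(\mathbf s')=\big[\eta_k(1-\eta_j)-\eta_j(1-\eta_k)\big]\sum_{\mathbf z}\mathbb P(\mathbf z)\Big[\Phi\Big(\tfrac{a(\mathbf z)}n,v,\tfrac{b(\mathbf z)+1}n\Big)-\Phi\Big(\tfrac{a(\mathbf z)+1}n,v,\tfrac{b(\mathbf z)+1}n\Big)\Big],$$

from which the sign is read off. Conditional expectations shorten the notation. One must still go through the values of $(y_j,y_k)$, check that the gain at $(0,1)$ equals the loss at $(1,0)$, and compare the probabilities of these events.

Our proof does not derive this identity. It examines two other distributions, and in neither do gains have to be weighed against losses. One is symmetric, and under the other the exchange never loses. Each hypothesis has its own short step:

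| Hypothesis | Consequence for the expected gain $g$ |
|---|---|
| The labels are independent | $g$ is affine, and tied labels are interchangeable |
| $L$ depends only on the confusion matrix | $g(\eta_j)=0$ |
| $L$ is TP monotonic | $g(1)>0$ |

We give up the explicit value of the gain, which the theorem does not need.

**Transposition Pairing:** Applied here, the classical method from ranking and selection writes

$$R(\mathbf s)-R(\mathbf s')=\sum_{\mathbf y:\ y_j=0,\ y_k=1}\big[\mathbb P(\mathbf y)-\mathbb P(\tau\mathbf y)\big]\big[L(\mathbf s,\mathbf y)-L(\mathbf s',\mathbf y)\big],$$

where $\tau$ interchanges coordinates $j$ and $k$. One then checks that $\mathbb P(\mathbf y)\ge\mathbb P(\tau\mathbf y)$ in every term, with strict inequality in at least one. This is a compact form of the same balancing. Interpolation needs neither the paired sum nor any comparison between probabilities of label vectors.

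**Monotonicity in the Marginals:** Nguyen and Hüllermeier (2020) also vary one marginal at a time. They show that the expected $F$-measure increases with the probability of a selected item and decreases with that of a rejected item. Together with symmetry, such a property gives a ranking rule, but it does not follow from TP monotonicity. For example, $\Phi=1-u+2p$ is TP monotonic, yet its expectation increases with every $\eta_i$. This is why we interpolate the *difference* of two expected losses: both predictions then face the same labels, and hence the same $p$.

## 4. Conclusions

The ranking theorem for TP monotonic losses reduces to two cases, a tie and a certain label. Independence makes every intermediate case a mixture of these two. This proves the theorem for all optimal predictions, with no exceptions for repeated probabilities or for probabilities equal to $0$ or $1$.

## References

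R. L. Berger and F. Proschan. Monotonicity in selection problems: a unified approach. *Annals of Statistics*, 12(1):387–391, 1984.

B. Dai and C. Li. RankSEG: a consistent ranking-based framework for segmentation. *Journal of Machine Learning Research*, 24, 2023.

J. J. del Coz, J. Díez, and A. Bahamonde. Learning nondeterministic classifiers. *Journal of Machine Learning Research*, 10, 2009.

M. L. Eaton. Some optimum properties of ranking procedures. *Annals of Mathematical Statistics*, 38(1):124–137, 1967.

W. Hoeffding. On the distribution of the number of successes in independent trials. *Annals of Mathematical Statistics*, 27(3):713–721, 1956.

M. Hollander, F. Proschan, and J. Sethuraman. Functions decreasing in transposition and their applications in ranking problems. *Annals of Statistics*, 5(4):722–733, 1977.

D. D. Lewis. Evaluating and optimizing autonomous text classification systems. In *Proceedings of SIGIR*, pages 246–254, 1995.

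N. Natarajan, O. Koyejo, P. Ravikumar, and I. S. Dhillon. Optimal decision-theoretic classification using non-decomposable performance metrics. arXiv:1505.01802, 2015.

N. Natarajan, O. Koyejo, P. Ravikumar, and I. S. Dhillon. Optimal classification with multivariate losses. In *Proceedings of the 33rd International Conference on Machine Learning*, 2016.

V.-L. Nguyen and E. Hüllermeier. Reliable multilabel classification: prediction with partial abstention. In *Proceedings of AAAI*, pages 5264–5271, 2020.

V.-L. Nguyen and E. Hüllermeier. Multilabel classification with partial abstention: Bayes-optimal prediction under label independence. *Journal of Artificial Intelligence Research*, 72:613–665, 2021.

## A. Appendix

### A.1. Proof of Theorem 1

Suppose $\mathbf s$ violates (1), so that $s_j=1$, $s_k=0$ and $\eta_j<\eta_k$ for some $j,k$. Let $\mathbf s'$ be $\mathbf s$ with these two entries interchanged. For $t\in[0,1]$, let $g(t)$ be the value of $R(\mathbf s)-R(\mathbf s')$ for independent labels with $\eta_k$ replaced by $t$. Conditioning on $Y_k$ gives $g(t)=(1-t)g(0)+t\,g(1)$, so $g$ is affine.

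- At $t=\eta_j$, interchanging $Y_j$ and $Y_k$ preserves the law of $\mathbf Y$ and turns the confusion matrix of $\mathbf s$ into that of $\mathbf s'$. Hence $g(\eta_j)=0$.
- At $t=1$, the prediction $\mathbf s'$ has $1-Y_j$ more true positives than $\mathbf s$, with the same $v$ and $p$. Its loss is therefore never larger, and is strictly smaller with probability $1-\eta_j>0$. Hence $g(1)>0$.

Thus $g$ is positive on $(\eta_j,1]$. In particular $g(\eta_k)>0$, so $\mathbf s$ is not optimal. ∎

### A.2. Proof of Theorem 2

This is essentially the calculation of Natarajan et al. Take $\mathbf s,\mathbf s',j,k$ as in A.1, and put $\delta=\Phi(0,v,\frac1n)-\Phi(\frac1n,v,\frac1n)>0$. Passing from $\mathbf s$ to $\mathbf s'$ lowers the loss by $\delta$ if the true class is $k$, raises it by $\delta$ if the true class is $j$, and otherwise leaves it unchanged. Hence $R(\mathbf s)-R(\mathbf s')=(\eta_k-\eta_j)\delta>0$, so $\mathbf s$ is not optimal. ∎

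### A.3. Proof of Corollary 1

First, replacing a selected item $j$ by an unselected item $k$ with $\eta_k\ge\eta_j$ does not increase $R$. For independent labels, the argument of A.1 gives $g(\eta_j)=0$ and $g(1)\ge0$, so $g\ge0$ on $[\eta_j,1]$. For multinomial labels, the formula of A.2 holds with $\delta\ge0$.

Now let $\mathbf s\ne\mathbf s^{(m)}$ select $m$ items. It selects some $j>m$ and omits some $k\le m$, and then $\eta_k\ge\eta_j$. Replacing $j$ by $k$ selects one more of the first $m$ items and does not increase $R$. After at most $m$ replacements we reach $\mathbf s^{(m)}$, so $R(\mathbf s^{(m)})\le R(\mathbf s)$. ∎
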